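# A Critical Delay Tail for Acceleration by Stale Gradients in Timestamp-Weighted K-Asynchronous Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $K$-asynchronous federated learning (FL), stale gradients are often said to act as momentum. We test this claim for a server that keeps no momentum and only gives each arriving gradient a nonnegative weight chosen from timestamps and client identities. The loss is smooth and convex, gradients are exact, and computing times are i.i.d. with tail $n^{-\alpha}$. For $\alpha=1$ and any $\eta>0$, we construct weights that reach error $T^{-2+\eta}$ in time $T$ with $K\,\mathrm{polylog}(T)$ clients. This nearly matches Nesterov's optimal rate. It also holds on non-IID data if each local objective is shared by a known group of that size. For $\alpha>1$ and at most $\exp((\ln T)^{1/3})$ clients, we prove that no such weights improve on the exponent $\log_2(1+\sqrt2)\approx1.27$, which fresh gradients already attain. With this bound on the number of clients, $\alpha=1$ is the only tail index that permits exponent 2.

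## 1 Introduction

In $K$-asynchronous ($K$-async) FL, the server updates the model whenever $K$ of its $P$ clients have reported, so most gradients are stale. Zhou, Li, Ren and Yang [1] formulated a weighted version of this update and built their algorithm WKAFL on it. They allow unbounded staleness. Following Mitliagkas et al. [2], they argue that well-chosen stale gradients accelerate training.

Their analysis, however, only bounds the damage that staleness does. After $J$ iterations, the optimization term of their bound is of order $1/J$. This order cannot be improved for non-convex losses [3], so convex losses are the place to look for acceleration.

There are two benchmarks for convex losses. Gradient descent with the best predetermined learning rates has error of order $T^{-\rho}$ after $T$ steps, where $\rho=\log_2(1+\sqrt2)$ is the *silver exponent* [4]–[7]. With momentum, the optimal order is $T^{-2}$ [8]. We ask where the weighted $K$-async update lies when delays are random and the server cannot control them.

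All our results concern smooth convex losses, exact gradients, and nonnegative weights that do not depend on gradient values. The contributions are as follows.

1. **A construction.** If computing times have tail $1/n$, weights alone give error $T^{-2+\eta}$. This tail arises when the speed of each computation is uniform on $(0,1)$. Data may be arbitrarily heterogeneous between known groups of at least $K\,\mathrm{polylog}(T)$ clients.
2. **A lower bound.** If the tail is $O(n^{-\alpha})$ with $\alpha>1$, and $\ln P\le(\ln T)^{1/3}$, every choice of weights has worst-case error at least $T^{-\rho-o(1)}$. This holds on IID data, with unbounded staleness and unbounded weights, even if all delays are known in advance.
3. **A critical tail.** For a range of $P$ covered by both results, the optimal exponent is $\rho$ for $\alpha>1$, jumps to $2$ at $\alpha=1$, and is at most $2\alpha$ for $\alpha<1$.

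Section 2 reviews related work and Section 3 fixes the model. Section 4 describes the construction, Section 5 states the results, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

### 2.1 Staleness

Mitliagkas et al. [2] showed that under geometric staleness the *expected* update has the form of a momentum update. This identity does not give an accelerated rate. Convergence analyses usually limit the cost of delay, for a fixed delay [9] or for arbitrary delays [10]. The accelerated method of [11] tolerates delay but uses explicit momentum. Our server uses each received gradient at most once, on arrival.

### 2.2 Acceleration by Learning Rates

Altschuler and Parrilo [4] attained exponent $\rho$ with fresh gradients. Ma and Chen [5] ruled out exponent 2, Ye and Liu [6] proved that $\rho$ is optimal, and Jeong and Hong [7] obtained the sharp order. These lower bounds concern fresh gradients, and Theorem 5.1 shows that they can fail for stale ones.

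Our lower bound takes three ideas from this line of work:

- selecting long steps and tracking the remaining weight [5];
- a chain of two-variable functions whose gradient turns just before a selected step [6];
- an extremal recursion over selections, which [6] adapts from the work cited there as [JCY26].

We add a chain that tolerates overlapping computations and an induction over time scales.

Our construction composes routines that satisfy a common inequality, as Grimmer, Shu and Wang [12] do for learning rates. Its outer loop uses the standard acceleration argument [13], [14], wrapped around an inner solver as in Catalyst [15].

### 2.3 Interplay of Non-IID Data and Staleness

Zhou et al. [1] observe that the remedies for staleness and for non-IID data conflict. Gradient tables [16] and client-dependent learning rates [17] remove the heterogeneity bias for non-convex losses. In our setting, acceleration survives any heterogeneity between large groups, but it is lost when a single client can hold all the relevant data (Remark 5.5).

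## 3 Preliminary

### 3.1 Convex Optimization

Client $i$ has a differentiable loss $F_i$, and the goal is to minimize $F=\frac1P\sum_iF_i$. We use two published results on convex $L$-smooth functions with a minimizer within distance $R$ of the start.

- **(F1)** [4] For $n=2^k-1$, there are $n$ positive predetermined learning rates with which gradient descent has error $O(LR^2n^{-\rho})$.
- **(F2)** [8, Theorem 2.1.7 and its proof] For each $n$ there is such a function, with start $0$, that has two properties. Its gradient at a point supported on the first $j$ coordinates is supported on the first $j+1$. Every point supported on the first $n$ coordinates has error at least $3LR^2/(32(n+1)^2)$.

### 3.2 Problem Framework

Time consists of slots $0,1,\dots,T$, and $1\le K\le P$. In slot 0 every client downloads $w_0$. A client that downloads in slot $s$ finishes in slot $s+D$, where $D$ is its computing time. Its exact gradient then joins a first-in-first-out queue, with ties broken by client index.

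In each slot, while the queue holds at least $K$ gradients, the server removes the first $K$, say $g_{j,1},\dots,g_{j,K}$, and sets
$$w_{j+1}=w_j-\eta_j\sum_{i=1}^Kp_{j,i}\,g_{j,i},\qquad \eta_j\ge0,\quad p_{j,i}\ge0.\tag{1}$$
Those $K$ clients download $w_{j+1}$ and start again. This is the weighted $K$-async update of [1].

A *job* runs from a download to the application of the resulting gradient. Its *weight* is $\eta_jp_{j,i}$. The model after slot $T$ is $w^{\rm out}$.

### 3.3 Definitions and Assumptions

**Definition 3.1 (Timestamp weights).** These are nonnegative weights that may depend on the problem parameters and on which client downloads and reports when. They may not depend on gradient or loss values.

**Assumption 3.1 (Loss).** $F$ is convex and $L$-smooth, with a minimizer $w^*$ satisfying $\|w_0-w^*\|\le R$. The dimension is arbitrary.

**Assumption 3.2 (Computing times).** Computing times are i.i.d. positive integers, drawn when jobs start.

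**Definition 3.2 (Best error).** For a realized schedule,
$$\mathcal E_T=\inf_{\text{timestamp weights}}\ \sup_F\ \frac{F(w^{\rm out})-F(w^*)}{LR^2},$$
where $F$ satisfies Assumption 3.1 and the data are IID, meaning $F_i=F$ for all $i$.

## 4 Weighted K-Async FL with Gradient Replay

### 4.1 Motivation

Momentum reuses every past gradient in every step. Rule (1) can reuse a gradient only if some client has carried a copy of it until it is needed. At most $P$ gradients are in flight at any time, so a few gradients must summarize a long stretch of training.

### 4.2 Basic Idea

We arrange a stretch of training so that gradients at polylogarithmically many points can stand in for its total displacement. Slow jobs that started at these points return later and supply momentum between stretches. The resulting routine serves as the stretch at the next time scale. This needs slow jobs at every scale, which the tail $1/n$ provides.

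### 4.3 Detailed Descriptions

Put $\omega=3\ln T$, $\varepsilon=1/\lceil10^5\omega^3\rceil$ and $f=\varepsilon F/L$. Fix an integer $b\ge2/\varepsilon$ and let $N=64b/\varepsilon$.

We define routines $\mathrm{Block}_i$ of *size* $\lambda=b^{2i}\le T^2$. For $h\le\lambda$, $\mathrm{Block}_i(h)$ is the same routine with all gradient coefficients multiplied by $h/\lambda$. $\mathrm{Block}_0$ is one unit gradient step on $f$. The first three components below build $\mathrm{Block}_{i+1}$ from $\mathrm{Block}_i$.

#### 4.3.1 Cooling

$\mathrm{Cool}(h)$ is defined for $h\le\lambda$. While $h>1$, it runs $\mathrm{Block}_i(\varepsilon h)$ and replaces $h$ by $(1-\varepsilon)h$. It ends with one gradient step of the remaining size.

#### 4.3.2 Sampling

Let $t_j=\lambda(1+\varepsilon)^{j-n}$ for $1\le j\le n$, where $n$ is least such that $t_1\le1$. Put $\delta_1=t_1$ and $\delta_j=t_j-t_{j-1}$ for $j\ge2$.

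From $x_0=y$, the routine $\mathrm{Sample}$ runs $\mathrm{Cool}(\delta_1),\dots,\mathrm{Cool}(\delta_n)$ and reaches $x_1,\dots,x_n$. Its displacement and its *summary* are
$$s=y-x_n,\qquad \hat s=\sum_{j=1}^n\delta_j\nabla f(x_{j-1}).$$

#### 4.3.3 Replay

For $1\le k\le N$, let $b_k=\min\{b,\,1+\frac{k-1}8,\,1+\frac{N-k}8\}$. Put $\beta_k=(b_k-1)/b_{k+1}$ for $1\le k<N$, and $\beta_0=\beta_N=0$.

Start at $x_0$ with $v_1=0$. In step $k$, run $\mathrm{Sample}$ from $y_k=x_{k-1}-v_k$. Let $x_k$ be its endpoint, $s_k$ its displacement and $\hat s_k$ its summary, and set
$$v_{k+1}=\beta_k(v_k+\hat s_k).$$
$\mathrm{Block}_{i+1}$ consists of these $N$ steps, with all gradient coefficients multiplied by $b^2/\sum_kb_k$.

The server never stores $v_k$. It is a fixed nonnegative combination of gradients at earlier sampled points, and stale jobs deliver its terms.

#### 4.3.4 Assignment of Weights

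A gradient step occupies four slots: a *hold window* of two slots, then a *move window* of two slots.

With $B=\lceil5N\omega^2/\varepsilon^2\rceil$, $\mathrm{Block}_{i+1}$ occupies $B$ consecutive windows of $4B^i$ slots each. They are assigned in program order:

- each copy of $\mathrm{Block}_i$ and each gradient step receives one window;
- each sampled point receives a hold window;
- each subtraction of $v_k$ receives a move window.

Unused slots are idle. Lemmas A.1 and A.2 show that $B$ windows suffice.

Every term $-c\nabla f(x)$ of the program now has a hold window, during which the model is $x$, and a later move window. Suppose that the clients form groups, with a common loss within each group. From each group, of size $P_g$, the server selects the first job that is downloaded in this hold window and applied in this move window. That job gets weight $c\varepsilon P_g/(LP)$. All unselected jobs get weight zero.

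The full method is $\mathrm{Cool}(b^{2i})$ for the largest $i$ with $4B^{i+1}\le T$.

## 5 Analysis

For the upper bound, we show that each routine obeys two inequalities of gradient flow and that the random schedule contains every job required.

**Theorem 5.1 (Critical tail).** *For every $\eta>0$ there is $C_\eta$ such that the following holds for all large $T$. Let Assumption 3.2 hold with $\Pr(D\ge n)=1/n$. Let $P\le T$, and let the clients form known groups, each with a common loss and at least $K(\ln T)^{C_\eta}$ members. Then there are timestamp weights, computable online, such that with probability at least $1-1/T$,*
$$F(w^{\rm out})-F(w^*)\le\frac{LR^2}{T^{2-\eta}},\qquad \|\nabla F(w^{\rm out})\|^2\le\frac{L\,(F(w_0)-F(w^*))}{T^{2-\eta}}$$
*simultaneously for all group losses whose average $F$ satisfies Assumption 3.1.*

*Proof.* See Appendix A.

The lower bound is proved in three steps.

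- **Step 1.** A sequence of heavy updates, separated by little other weight, yields a loss on which the error is large.
- **Step 2.** A short burst of overlapping heavy jobs is, up to a factor close to one, at least as harmful as a fresh step of the same total weight.
- **Step 3.** When long jobs are rare, Step 2 can be repeated across time scales. For any accurate method, the total weight outside a few jobs is then at most $T^{\rho+o(1)}$.

**Theorem 5.2 (Lighter tails).** *Let Assumption 3.2 hold with $\Pr(D\ge n)\le C_0n^{-\alpha}$ for fixed $C_0$ and $\alpha>1$, and let $\ln P\le(\ln T)^{1/3}$. For every $\eta>0$ and all large $T$, with probability at least $1-1/T$,*
$$\mathcal E_T\ge T^{-\rho-\eta}.$$

*Proof.* See Appendix B.

**Corollary 5.3.** *Let $\Pr(D\ge n)=n^{-\alpha}$ with $\alpha>0$ fixed. Suppose that $\ln(P/K)/\ln\ln T\to\infty$ and $\ln P\le(\ln T)^{1/3}$. With probability tending to one:*

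| Tail index | Best error |
|---|---|
| $\alpha<1$ | $\mathcal E_T\ge T^{-2\alpha-o(1)}$ |
| $\alpha=1$ | $\mathcal E_T=T^{-2+o(1)}$ |
| $\alpha>1$ | $\mathcal E_T=T^{-\rho+o(1)}$ |

*Proof.* See Appendix C.

**Remark 5.4.** Lowering $\alpha$ from 2 to 1 makes every computation stochastically slower, yet improves the optimal exponent. Also, there are $J\le PT/K$ iterations. For polylogarithmic $P$, Theorem 5.1 therefore replaces the $1/J$ term of [1] by $J^{-2+\eta+o(1)}$ on convex losses with exact gradients, with no heterogeneity floor.

**Remark 5.5.** Some assumption on groups is necessary. If $F_1=PF$ and all other losses vanish, only client 1 moves the model, so its gradients are always fresh. For every schedule, (1) is then gradient descent with at most $T$ predetermined steps. Its worst-case error is $\Omega(LR^2T^{-\rho})$ by [7].

**Remark 5.6.** Theorem 5.2 covers rule (1) with exponential staleness discounts or with the minimal-staleness learning rate of [1]. It does not cover WKAFL's cosine weights, clipping or momentum buffer. The restriction matters, since adaptive learning rates can beat the silver exponent even with fresh gradients [18].

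## 6 Conclusion

On smooth convex losses with exact gradients, random staleness can replace momentum in the weighted $K$-async update. For timestamp weights, power-law delays and the client range of Corollary 5.3, this happens only at tail index one. The construction is asymptotic, and its logarithmic factors are too large for direct use. We have not determined the exact exponent for $\alpha<1$ or the effect of gradient noise.

## Appendix A: Proof of Theorem 5.1

Call a routine from $y$ to $x$ *valid of size $h$* if, for all convex $\varepsilon$-smooth $f$ and all $y,u$,
$$h(f(x)-f(u))\le\tfrac12\|y-u\|^2-\tfrac12\|x-u\|^2,\tag{2}$$
$$(1-\varepsilon)\|y-x\|^2\le h(f(y)-f(x)).\tag{3}$$

We use three elementary facts.

- A gradient step of size $h\le1$ is valid and does not increase the gradient norm.
- Multiplying all coefficients by $\theta\le1$ gives a valid routine of size $\theta h$. To see this, apply (2) and (3) to $\theta f$.
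- Sizes add under concatenation. Indeed, (3) makes the endpoint values nonincreasing, so (2) can be summed. Inequality (3) for the concatenation follows from Cauchy–Schwarz.

In Lemmas A.1–A.3, assume that $\mathrm{Block}_i$ is valid of size $\lambda$.

**Lemma A.1.** *$\mathrm{Cool}(h)$ has at most $\omega/\varepsilon$ pieces and is valid of size $h$. With $\varepsilon'=10\varepsilon\omega$, it also satisfies*
$$h\|\nabla f(x)\|^2\le(1+\varepsilon')(f(y)-f(x)).\tag{4}$$

*Proof.* The count follows from $h\le T^2$, and validity follows by concatenation.

Let $x_j$ be the point after $j$ blocks. Put $h_j=(1-\varepsilon)^jh$ and $\phi_j=f(x_j)-f(x)\ge0$. Inequality (2) for the next block, with $u=x$, gives
$$\varepsilon h_j\phi_{j+1}\le\|x_j-x_{j+1}\|\,\|x_j-x\|.$$
Bound the two norms by (3), applied to that block and to the whole remaining routine. This gives
$$\varepsilon(1-\varepsilon)^2\phi_{j+1}^2\le\phi_j(\phi_j-\phi_{j+1}).$$
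So either $\phi_{j+1}\le(1-\varepsilon)\phi_j$ or $\phi_j-\phi_{j+1}\ge\varepsilon(1-\varepsilon)^4\phi_j$. In both cases $\phi_{j+1}/h_{j+1}\le(1+5\varepsilon^2)\phi_j/h_j$.

At the last index, the final gradient step gives $(1-\varepsilon)\|\nabla f(x)\|^2\le\phi_j/h_j$. Since $e^{5\varepsilon\omega}/(1-\varepsilon)\le1+\varepsilon'$, (4) follows. ∎

**Lemma A.2.** *$\mathrm{Sample}$ has $n\le2\omega/\varepsilon$. For every $\sigma$ on the segment from $s$ to $\hat s$, and every $u$,*
$$\lambda(f(x_n)-f(u))\le\langle\sigma,y-u\rangle-\tfrac12\|\sigma\|^2.\tag{5}$$

*Proof.* The count follows from $\lambda\le T^2$. For $\sigma=s$, (5) is (2). The right side is concave in $\sigma$, so it remains to treat $\hat s$.

Write $s_j=x_{j-1}-x_j$, $\hat s_j=\delta_j\nabla f(x_{j-1})$ and $\Delta_j=f(x_{j-1})-f(x_j)\ge0$. Put $Q=\sum_jt_j\Delta_j$ and $Q'=Q-t_1\Delta_1$.

The first piece is a gradient step, so $\hat s_1=s_1$ and $\|\hat s_1\|^2\le(1+2\varepsilon)Q$. For $j\ge2$, (4) gives $\|\hat s_j\|^2\le(1+\varepsilon')\delta_j^2\Delta_{j-1}/\delta_{j-1}$. Here $\delta_j=\varepsilon t_{j-1}$, and $\delta_j/\delta_{j-1}$ equals $\varepsilon$ for $j=2$ and $1+\varepsilon$ afterwards. Hence
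$$\sum_{j\ge2}\|\hat s_j\|^2\le\varepsilon Q'+3\varepsilon\varepsilon'Q\le2\varepsilon Q.$$

Convexity gives $\langle\hat s_j,s_j\rangle\ge\delta_j\Delta_j$, and (3) gives $\|s_j\|^2\le(1+2\varepsilon)\delta_j\Delta_j$. Thus, for $j\ge2$,
$$\|\hat s_j-s_j\|^2\le\|\hat s_j\|^2-(1-3\varepsilon)\varepsilon t_j\Delta_j.$$
Summing gives $\sum_j\|\hat s_j-s_j\|^2\le4\varepsilon\varepsilon'Q$. By Cauchy–Schwarz,
$$A:=\sum_j\|\hat s_j\|\le4\sqrt{\omega Q},\qquad E:=\sum_j\|\hat s_j-s_j\|\le\sqrt{8\omega\varepsilon'Q}.$$
Our choice of $\varepsilon$ gives $AE\le Q/4$ and $\sum_j\|\hat s_j\|^2\le3Q/2$.

Finally, convexity at the sampled points yields
$$\begin{aligned}
\lambda(f(x_n)-f(u))+Q&=\sum_j\delta_j(f(x_{j-1})-f(u))\\
&\le\langle\hat s,y-u\rangle-\sum_{l<j}\langle\hat s_j,s_l\rangle\\
&\le\langle\hat s,y-u\rangle-\tfrac12\|\hat s\|^2+\tfrac12\sum_j\|\hat s_j\|^2+AE.
\end{aligned}$$
The last two terms total at most $Q$. ∎

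**Lemma A.3.** *$\mathrm{Block}_{i+1}$ is valid of size $b^2\lambda$.*

*Proof.* Let $h=\sum_kb_k$, so that $h\ge(N-16b)b\ge b^2$. It suffices to show that the unscaled routine is valid of size $h\lambda$.

Put $f_k=\lambda f(x_k)$ and $q_k=\max\{\|v_k+s_k\|,\|v_k+\hat s_k\|\}$, with $q_0=0$. Taking $u=x_{k-1}$ in (5) gives
$$f_{k-1}-f_k\ge\tfrac12(q_k^2-\|v_k\|^2)\ge\tfrac12(q_k^2-\beta_{k-1}^2q_{k-1}^2).\tag{6}$$

*Inequality (3).* We have $\|x_0-x_N\|\le\sum_kq_k$. Summing (6) and using Cauchy–Schwarz gives
$$\|x_0-x_N\|^2\le(f_0-f_N)\sum_k\frac2{1-\beta_k^2}.$$
A summand is at most $b+1$ when $b_k=b_{k+1}=b$. There are at most $16b$ other indices, and their summands are at most $2b$. The sum is therefore at most $N(b+1)+16b^2\le h/(1-\varepsilon)$.

*Inequality (2).* Put $z_0=x_0$ and $z_k=x_k-(b_k-1)(v_k+\hat s_k)$. Then $z_N=x_N$ and $z_{k-1}=x_{k-1}-b_kv_k$. Moreover,
$$z_k=z_{k-1}-b_k\sigma_k,\qquad\text{where }\sigma_k=\frac{s_k+(b_k-1)\hat s_k}{b_k}.$$
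Use (5) for $\sigma_k$ at $u$ with multiplier $b_k$, and at $x_{k-1}$ with multiplier $b_k(b_k-1)$. The sum is
$$b_k(f_k-\lambda f(u))+b_k(b_k-1)(f_k-f_{k-1})\le\tfrac12\|z_{k-1}-u\|^2-\tfrac12\|z_k-u\|^2.$$
Summed over $k$, the left side equals
$$h(f_N-\lambda f(u))+\sum_kW_k(f_{k-1}-f_k),\qquad W_k=\sum_{l<k}b_l-b_k(b_k-1).$$

It remains to show that the last sum is nonnegative. The values $1,\frac98,\dots,b_k-\frac18$ all occur before index $k$, so $W_k\ge3b_k(b_k-1)\ge0$. For $k<N$, we thus have
$$W_k\ge3\beta_k^2b_{k+1}^2,\qquad 1-\beta_k^2\ge\frac7{8b_{k+1}},\qquad W_{k+1}-W_k=b_k^2-b_{k+1}^2+b_{k+1}\le2b_{k+1}.$$
Together these give $W_k\ge\beta_k^2W_{k+1}$. Multiplying (6) by $W_k$ and summing finishes the proof. ∎

**Lemma A.4.** *Let $\Pr(D\ge n)=1/n$, $P\le T$ and $H=1+\ln T$. Suppose that every group has $P_g\ge10^5KB^2H^3$ members. For large $T$, the following holds with probability at least $1-1/T$. For any two disjoint windows of equal length $\ell\ge2$ within $B\ell$ consecutive slots, every group has a job that is downloaded in the first window and applied in the second.*

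*Proof.* Fix a group. Let $n_t$ count its downloads in slot $t$, and let $Y_t$ count its running computations after slot $t$. Fewer than $K$ gradients remain queued, so $P_g-K<Y_t\le P_g$.

Reveal the computing times in the order in which jobs start. The owner and starting slot of each job are determined by the earlier computing times. A job started in slot $s$ is still running after slot $t$ with conditional probability $1/(t-s+1)$. With $\mu_t=\sum_{s\le t}n_s/(t-s+1)$, it follows that
$$\mathbb E\exp\big(\theta Y_t-(e^\theta-1)\mu_t\big)\le1\quad\text{for all real }\theta.$$
Apply Markov's inequality with $\theta=\pm\sqrt{6H/P_g}$. Except with probability $2e^{-6H}$,
$$|\mu_t-P_g|\le K+3\sqrt{6HP_g}.$$
Assume this for all $t\le T$.

The kernel $1/(j+1)$ has generating function $-\ln(1-z)/z$. Its reciprocal is the classical Gregory series
$$\sum_jc_jz^j=\int_0^1(1-z)^a\,da.$$
Here $c_0=1$, $c_j\le0$ for $j\ge1$, and $\sum_j|c_j|=2$. For $t\le T$,
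$$\sum_{j\le t}c_j=\int_0^1\prod_{j=1}^t(1-a/j)\,da\ge\int_0^{1/H}(1-aH)\,da=\frac1{2H}.$$
Consequently,
$$n_t=\sum_{j\le t}c_j\mu_{t-j}\ge\frac{P_g}{2H}-2\big(K+3\sqrt{6HP_g}\big)\ge\frac{P_g}{4H}.$$
In particular, every slot $t\ge1$ contains an iteration, so a finished gradient waits at most one slot.

A job from the first window therefore succeeds if it finishes in one of the first $\ell-1$ slots of the second. Its conditional probability of doing so is at least $(\ell-1)/(B\ell)^2\ge1/(2B^2\ell)$. The probability that at least $\ell P_g/(4H)$ jobs start and none finishes there is at most $\exp(-P_g/(8HB^2))\le T^{-8}$. A union bound over slots, windows and groups completes the proof. ∎

*Proof of Theorem 5.1.* Take $b=\lceil(\ln T)^c\rceil$ with $c>3$, so that $B=O((\ln T)^{c+11})$. Lemma A.4 applies if $C_\eta>2c+25$.

On its event, the selected jobs for a term of the program add up to exactly that term, because $F$ is the size-weighted average of the group losses. Hold windows and move windows are mutually disjoint, so different terms use different jobs. Hence (1) executes $\mathrm{Cool}(\lambda)$ with
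$$\lambda=b^{2i}\ge\big(T/(4B^2)\big)^{2\ln b/\ln B}\ge T^{2c/(c+11)-o(1)}.$$

By induction and Lemma A.3, all blocks are valid. Inequalities (2) and (4) bound the two errors by $LR^2/(2\varepsilon\lambda)$ and $2L(F(w_0)-F(w^*))/(\varepsilon\lambda)$. Taking $c$ large proves the theorem. ∎

## Appendix B: Proof of Theorem 5.2

The notation here is independent of Section 4. Fix a small constant $\varepsilon\le1/100$, put $\beta=1-\varepsilon$, and let $C$ be sufficiently large in terms of $\varepsilon$. By scaling, take $L=6$ and $R=1$. Fix a schedule and weights, and let $E$ be their worst-case error.

Place all downloads and applications at distinct real instants, in their order of occurrence, with those of slot $t$ in $(t,t+1)$. Discard jobs that are never applied. A job $q$ is then an interval $[d_q,u_q]$ with a weight $a_q$, and
$$w(t)=w_0-\sum_{u_q<t}a_q\nabla F(w(d_q)).$$
Each instant lies in at most $P$ jobs. We write $S(I)$ for the total weight of the jobs contained in an interval $I$.

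### B.1 Hard Losses from Chains

A *checkpoint* is a nonempty set of pairwise overlapping jobs. Let $d^-\le d^+<u^-\le u^+$ be its first and last downloads and its first and last applications. Let $b$ be its total weight. Its *slack* is
$$g=1+\text{weight applied in }(d^-,d^+)+\text{weight downloaded in }(u^-,u^+).$$
We require $\tilde b:=\beta b-4g>0$. A single job of weight $a\ge16$ is a checkpoint with $g=1$ and $\tilde b\ge a/2$.

A *chain* is a sequence of $k\ge0$ checkpoints with $u_{j-1}^+<d_j^-$. For $1\le j\le k+1$, *gap $j$* consists of the jobs contained in $(u_{j-1}^-,d_j^-)$, and $s_j$ is their weight. Here $u_0^-=-\infty$, $d_{k+1}^-=\infty$ and $g_{k+1}=1$.

Each gap is assigned a cost $c_j$ of one of two kinds.

- **Crude:** any $c_j\ge C(g_j+s_j)$.
- **Sharp:** any $c_j\ge(1+2\varepsilon)s_j+C(g_j+e_j)$. This kind is allowed if $2\le j\le k$ and there is $t^*\in[u_{j-1}^+,d_j^-)$ such that no job downloaded before $u_{j-1}^+$ is applied in $(t^*,d_j^+)$. The quantity $e_j$ is the weight downloaded in $(u_{j-1}^-,t^*]$.

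The *total cost* of the chain and, for $k\ge1$, its *gain* are
$$U=\frac{c_1\cdots c_{k+1}}{\tilde b_1\cdots\tilde b_k},\qquad \Gamma=\frac{\tilde b_1\cdots\tilde b_k}{c_2\cdots c_k}.$$

**Lemma B.1.** *Every chain satisfies $E\ge c_{k+1}/(2U^2)$.*

*Proof.* **Local functions.** Let $H(r)$ equal $0$ for $r\le0$, $r^2/2$ on $[0,1]$, and $r-\frac12$ for $r\ge1$. For $\chi\in\{0,1\}$, put
$$\varphi(X,Q)=H\Big(\varepsilon X+H\big(\|(\chi X_+,\beta Q_+)\|\big)\Big).$$
This function is convex and nonnegative. The gradient of $v\mapsto H(\|v_+\|)$ is the projection onto a quarter disc, so $\varphi$ is smooth with constant $(1+\varepsilon)^2+1\le3$. With $r=\max\{1,\|(\chi X_+,\beta Q_+)\|\}$,
$$(\varphi_X,\varphi_Q)=H'(\cdot)\,\big(\varepsilon+\chi X_+/r,\ \beta^2Q_+/r\big).$$
This formula gives four properties.

- (a) $0\le\varphi_X\le1+\varepsilon$ and $0\le\varphi_Q\le\min\{\beta,\varphi_X/\varepsilon\}$. If $Q\le0$, then $\varphi_Q=0$.
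- (b) If $Q\ge0$ and $X\le-Q/\varepsilon$, then $\varphi$ and $\nabla\varphi$ vanish.
- (c) If $\chi X\le0$, $\beta Q\ge1$ and $\varepsilon X+\beta Q\ge2$, then $\varphi_Q=\beta$.
- (d) If $\chi=1$ and $Q\ge0$, then $X\varphi_Q\le\beta^2Q\varphi_X$.

**The loss.** Put $\lambda_1=1/c_1$ and $\lambda_{j+1}=\lambda_j\tilde b_j/c_{j+1}$, so that $\lambda_{k+1}=1/U$. On $\mathbb R^{k+1}$, with start $0$, define
$$F(z)=\sum_{j=1}^k\lambda_j^2\varphi(X_j,Q_j)+\lambda_{k+1}^2H(X_{k+1}),\qquad X_j=\frac{z_j-o_j}{\lambda_j},\quad Q_j=\frac{o_j'-z_{j+1}}{\lambda_j}.$$
Term $j$ uses $\chi=1$ if gap $j$ is sharp, and $\chi=0$ otherwise. The odd terms use disjoint coordinates, as do the even terms, so $F$ is 6-smooth.

If $k=0$, take $o_1=-1$. The final value of $X_1$ is at least $c_1-s_1$, so the error is at least $\lambda_1^2c_1/2$. Assume from now on that $k\ge1$.

Consider the modified process in which a job downloaded before $u_{j-1}^-$ omits the gradient of term $j$. Its trajectory is continuous in the offsets $o_j,o_j'$, and by (a) it is bounded uniformly in them. Apply Brouwer's theorem to the map that replaces $o_j$, $o_j'$ and $o_{k+1}$ by $z_j(d_j^-)$, $z_{j+1}(d_j^-)+4g_j\lambda_j$ and $z_{k+1}(u_k^-)$. This gives offsets for which
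$$(X_j,Q_j)(d_j^-)=(0,4g_j)\quad(1\le j\le k),\qquad X_{k+1}(u_k^-)=0.$$
We will show that all omitted gradients vanish, so that the modified process is the true one.

**Effect of a checkpoint.** We prove two statements by induction on $j$:

- (i) term $j$ has $\varphi_Q=\beta$ at every download of checkpoint $j$;
- (ii) if $j<k$, term $j$ has $\varphi_Q=0$ throughout $(u_j^+,d_{j+1}^+]$.

On $[d_j^-,d_j^+]$ the applied weight is less than $g_j$. Term $j+1$ is still omitted, and term $j-1$ can only raise $X_j$. Hence $Q_j\ge3g_j$ and $X_j\ge-(1+\varepsilon)g_j$.

If gap $j$ is sharp, its defining condition and (ii) for $j-1$ show that term $j-1$ does not move $z_j$ during $(t^*,d_j^+]$. In that case $X_j\le0$ on $[d_j^-,d_j^+]$. So (c) gives (i) for both kinds of gap.

On $(u_j^+,d_{j+1}^+]$, statement (i) yields
$$Q_j\le4g_j-\beta b_j+(1+\varepsilon)(s_{j+1}+g_{j+1})\lambda_{j+1}/\lambda_j\le0.$$
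By (a), this gives (ii).

**Initial value of $Q_j$.** Until $u_{j-1}^-$, the variable $Q_j$ keeps its initial value
$$Q_j^0=4g_j+\sum_{q\in\text{gap }j}a_q\varphi_Q(d_q),$$
where $\varphi_Q(d_q)$ refers to term $j$ at instant $d_q$. We claim that
$$(1+\varepsilon)s_j+Q_j^0/\varepsilon\le c_j.\tag{7}$$
For a crude gap this follows from $Q_j^0\le4g_j+s_j$.

For a sharp gap, put $Y=4g_j+e_j$ and $\kappa=\beta^2$. Call a job of the gap *late* if it is downloaded after $t^*$. For $t\in(t^*,d_j^-]$, sum over the late jobs not yet applied to define
$$x(t)=Y+\sum a_q\varphi_X(d_q),\qquad y(t)=(1+2/\varepsilon)Y+\sum a_q\varphi_Q(d_q).$$
Only term $j$ moves $X_j$ and $Q_j$ in this period. Thus $x\le X_j+Y$ and $Q_j+2Y/\varepsilon\le y$. By (a) and (d), $x\varphi_Q\le\kappa y\varphi_X$ at every late download.

Let $M=\max_ty(t)/x(t)^\kappa$. Suppose that applying a late job $q$ lowers $x$ from $x'$ to $x''$. Since $x'\le x(d_q)$, concavity gives
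$$a_q\varphi_Q(d_q)\le\kappa Mx(d_q)^{\kappa-1}(x'-x'')\le M\big((x')^\kappa-(x'')^\kappa\big).$$
Sum this from a maximizing instant to $d_j^-$. The result is $MY^\kappa\le(1+2/\varepsilon)Y$. Therefore, by Young's inequality,
$$Q_j^0\le(1+2/\varepsilon)Y^{1-\kappa}(Y+2s_j)^\kappa\le\varepsilon^2s_j+O_\varepsilon(Y).$$
This proves (7) for large $C$.

**Omitted gradients.** Let $2\le j\le k$. Before $u_{j-1}^-$, the variable $X_j$ is nondecreasing. Tracing back from $X_j(d_j^-)=0$ and using (i) and (7), we obtain
$$X_j(u_{j-1}^-)\le(1+\varepsilon)s_j-\beta b_{j-1}\lambda_{j-1}/\lambda_j\le(1+\varepsilon)s_j-c_j\le-Q_j^0/\varepsilon.$$
By (b), term $j$ and its gradient vanish until $u_{j-1}^-$. The last term vanishes until $u_k^-$, because $X_{k+1}\le0$ until then. So the two processes coincide.

**The error.** At the start, only term 1 can be nonzero, and $0\le X_1\le(1+\varepsilon)s_1$. By (b) and (7), lowering $z_1$ by at most $\lambda_1c_1=1$ reaches a point with $F=0$. So a minimizer lies within distance 1.

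At the end, (i) gives $X_{k+1}\ge c_{k+1}-s_{k+1}$. Hence $F(w^{\rm out})\ge\lambda_{k+1}^2c_{k+1}/2$. ∎

### B.2 Two Selection Lemmas

Call an interval *$(r,m)$-sparse* if, after at most $r$ exceptional jobs are deleted, the jobs contained in it weigh at most $m$. We always take $r\ge1$ and $m\ge16$. Put $\Lambda(r)=(4Cr)^{2+\log_2r}$.

Choose $k\ge0$ disjoint jobs in $I$, with weights $a_1,\dots,a_k\ge m$. Let $I_0,\dots,I_k$ be the remaining parts of $I$. Define $U_m(I)$ as the minimum, over all such choices, of
$$\prod_{i=0}^kC(m+S(I_i))\Big/\prod_{i=1}^k(a_i/2).$$
The chosen jobs serve as single-job checkpoints, and the factors in the numerator serve as crude costs.

**Lemma B.2.** *If $I$ is $(r,m)$-sparse, then $U_m(I)\le m\Lambda(r)$.*

*Proof.* Let $V_j$ be the maximum of $U_m$ over subintervals that contain at most $j$ exceptional jobs. Then $Cm\le V_0\le2Cm$.

For $j\ge1$, take a subinterval attaining $V_j$, and a job of weight $a\ge m$ in it. One side of this job contains at most $\lfloor j/2\rfloor$ exceptional jobs. Selecting the job gives $V_j\le2V_jV_{\lfloor j/2\rfloor}/a$.

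So every job in the subinterval weighs at most $2V_{\lfloor j/2\rfloor}$. Selecting no job now gives
$$V_j\le C(2m+2jV_{\lfloor j/2\rfloor})\le4CjV_{\lfloor j/2\rfloor}.$$
Iterating this inequality proves the lemma. ∎

This lemma has a consequence that we use twice:
$$\text{If }E<1,\text{ every chain with all slacks at most }T^3\text{ has }\ln\Gamma\le O(\ln^2T).\tag{8}$$
Indeed, there are at most $T^2$ jobs, so every interval is $(T^2,m)$-sparse with $m=T^3$. Extend the chain before $d_1^-$ and after $u_k^+$ using Lemma B.2. Double the first cost on the right, to cover jobs downloaded in $(u_k^-,u_k^+)$. The extended chain has $U\le2m^2\Lambda(T^2)^2/\Gamma$, while Lemma B.1 forces $U>1$.

The next lemma is a version of the extremal recursion in [6]. We include a proof.

**Lemma B.3.** *Let $c\ge1$, $p=\log_2(1+\sqrt{1+c})$ and $\nu=1/p$. Consider a list $v_0,M_1,v_1,\dots,M_n,v_n$ with $v_i>0$ and $M_i\ge0$. For $A\subseteq\{1,\dots,n\}$, deleting the entries $M_i$ with $i\in A$ splits the list into segments. Put*
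$$\mathrm{cost}(A)=\prod_{\rm segments}(\text{sum of the segment})\prod_{i\in A}\frac c{M_i},$$
*with $c/0=\infty$. Then $\min_A\mathrm{cost}(A)\le(\sum_iv_i^\nu)^p$.*

*Proof.* We induct on $n$, the case $n=0$ being trivial. The minimum $\Psi$ is continuous in $M$. By selecting $i$ and applying the induction hypothesis on both sides, we see that $\Psi\to0$ as $\max_iM_i\to\infty$. So we may assume that $M$ maximizes $\Psi$. Call $A$ *tight* if its cost is $\Psi$.

Adding $i$ to a set multiplies its cost by $cuu'/(M_i(u+u'+M_i))$, where $u,u'$ are the two new segment sums. This factor is strictly increasing in $u$ and $u'$. Hence, for tight sets,
$$\mathrm{cost}(A\cup A')\,\mathrm{cost}(A\cap A')\le\mathrm{cost}(A)\,\mathrm{cost}(A'),$$
with strict inequality if $A,A'$ are nonempty and disjoint. So any two nonempty tight sets have a nonempty tight intersection.

A nonempty tight set exists, since otherwise increasing $M_1$ slightly would raise $\Psi$. Let $A_0$ be the smallest one. The empty set is tight, since otherwise decreasing an entry in $A_0$ would raise $\Psi$.

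Suppose that $A_0$ contains two indices, with $M_i\ge M_{i'}$. Replace these entries by $M_i+\delta+\delta^3$ and $M_{i'}-\delta$. For small $\delta>0$ this raises their sum and lowers their product, so it raises every tight cost. This is impossible, and hence $A_0=\{i\}$.

It follows that $\Psi=u+u'+M_i=cuu'/M_i$, where $u,u'$ are the sums on the two sides of $M_i$. Since $\{i\}$ is tight, $u$ and $u'$ are the minimal costs of these two sublists. By induction, $u^\nu+(u')^\nu\le\sum_lv_l^\nu$.

The ratios $x=u/\Psi$ and $y=u'/\Psi$ satisfy $(1+cx)(1+cy)=1+c$. It remains to prove that $x^\nu+y^\nu\ge1$. By symmetry, write $1+cx=e^{\mu-t}$ and $1+cy=e^{\mu+t}$, with $\mu=\frac12\ln(1+c)$ and $0\le t\le\mu$.

The derivative of $x^\nu+y^\nu$ has the sign of $2t-(1-\nu)\ln(y/x)$. This expression vanishes at $0$. It is concave because $z\mapsto1/(1-e^{-z})$ is convex. So $x^\nu+y^\nu$ is smallest at an endpoint, and it equals 1 at both endpoints. ∎

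### B.3 Passing to the Next Time Scale

From now on, let $c=(1+\varepsilon)(1+2\varepsilon)/(1-4\varepsilon)$ and $p=\log_2(1+\sqrt{1+c})$. Then $p<2$, and $p\to\rho$ as $\varepsilon\to0$.

**Lemma B.4.** *Let $T$ be large and $E<1$. Suppose that all intervals of length at most $\ell$ are $(r,m)$-sparse, with $m\le T^2$ and $\Lambda:=\Lambda(r)\le T^{1/10}$. Put $h=\ell/\ln^3T$. Let $I$ be an open interval of length at most $nh$, where $1\le n\le T^2$. If $I$ contains no endpoint of a job longer than $h$, then $I$ is $(r\ln^3T,\ m\Lambda^5n^p\ln^3T)$-sparse.*

*Proof.* We may assume that $|I|>\ell$. Divide $I$ into at most $n$ consecutive left-open cells with lengths in $[h,2h]$. Set
$$\theta=8rm\Lambda,\qquad W=4rm\Lambda^3/\varepsilon,\qquad G=4rW.$$
A cell is *heavy* if the jobs with an endpoint in it weigh more than $\theta$, and *light* otherwise. A *run* is a maximal sequence of consecutive heavy cells.

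**Runs are short.** Split a run into consecutive triples of cells. A triple contains every job with an endpoint in its middle cell. By sparsity, it contains a job of weight at least $(\theta-m)/r\ge4m\Lambda$.

Connect these jobs using Lemma B.2. A run with $j$ triples then gives a chain of gain at least $2^j$. By (8), each run has $O(\ln^2T)$ cells. Its length is therefore at most $\ell$, and it is $(r,m)$-sparse.

**A large run acts as one step.** Call a run $Z$ *large* if it contains neither end cell of $I$ and $M:=S(Z)\ge8G/\varepsilon$. Its neighboring cells are light, so the jobs that enter $Z$ and end there weigh at most $\theta$. The same holds for the jobs that start in $Z$ and leave it.

For a chain inside $Z$, define:

- $x$ as one plus the weight applied in $Z$ before the last download of its first checkpoint;
- $y$ as the weight downloaded in $Z$ after the first application of its last checkpoint.

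Write $\langle x\rangle=\max\{1,x/G\}$. We claim that $Z$ contains a chain with slacks at most $2G$ and
$$\Gamma\ge(1-4\varepsilon)M\langle x\rangle\langle y\rangle.\tag{9}$$
Note that $\varepsilon M/r\ge W$.

*Case 1: $Z$ contains two disjoint jobs with weights $a\ge\varepsilon M/r$ and $a'\ge W$, in either order.* Select both, and apply Lemma B.2 to the three remaining parts of $Z$. Let $s$ and $s'$ be the weights contained in $Z$ before the first and after the last selected job. The resulting chain has
$$\Gamma\ge\frac{aa'(m+s)(m+s')}{4(m\Lambda)^3}.$$
Since $x\le1+\theta+s$ and $y\le\theta+s'$, we have $m+s\ge m\langle x\rangle$ and $m+s'\ge m\langle y\rangle$. The choice of $W$ now gives (9).

*Case 2: there is no such pair.* The jobs in $Z$ of weight at least $\varepsilon M/r$ overlap pairwise. By sparsity, their total weight is at least $M-m-\varepsilon M\ge(1-2\varepsilon)M$. Take them as one checkpoint.

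A job in $Z$ that is disjoint from one of them weighs less than $W$. Therefore $x,y\le1+\theta+m+rW\le G$, and the slack is at most $x+y\le2G$. The gain is at least $\beta(1-2\varepsilon)M-8G\ge(1-4\varepsilon)M$. This proves (9).

**Joining runs.** Let $Z$ precede $Z'$, both large, and let $s^\circ$ be the weight of the jobs contained between them. We join their chains by a sharp gap, taking $t^*$ to be the end of the light cell after $Z$.

This is allowed. A job that is downloaded before the end of $Z$ and applied after $t^*$ is longer than $h$, so it is not applied in $I$.

The gap has $s\le s^\circ+y+x'$, $e\le y+\theta$ and $g\le2G$, where $y$ belongs to $Z$ and $x'$ to $Z'$. Hence
$$(1+2\varepsilon)(s^\circ+8CG)\langle y\rangle\langle x'\rangle\tag{10}$$
is an admissible cost.

**Selecting runs.** Let $M_1,\dots,M_j$ be the weights of the large runs. They divide the rest of $I$ into $j+1$ parts.

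Consider the jobs in $I$ that lie neither in a large run nor in a run containing an end cell. Each has an endpoint in a light cell or lies in a run of weight below $8G/\varepsilon$. Together they weigh at most $9nG/\varepsilon$. Assign each to a part that it meets, and let $v_i$ be $8CG$ plus the weight assigned to part $i$. By Hölder's inequality,
$$V:=\Big(\sum_iv_i^\nu\Big)^p\le(n+1)^{p-1}\sum_iv_i=O(Gn^p).$$

Take a minimizing set $A$ in Lemma B.3. If it is nonempty, join the chains of its runs. By (9), (10) and the choice of $c$, the gain is at least
$$(1+\varepsilon)^{|A|}/\mathrm{cost}(A)\ge(1+\varepsilon)^{|A|}/V.$$
The slacks are at most $2G\le T^3$, so (8) gives $|A|=O(\ln^2T)$.

By minimality of $A$, the empty selection is optimal within each segment. So each segment has sum at most $V$, again by Lemma B.3.

Delete the exceptional jobs of the selected runs and of the at most two end runs. This deletes at most $(|A|+2)r$ jobs and leaves weight at most $(|A|+2)(V+m)$. Since $G=O(m\Lambda^5)$, the lemma follows. ∎

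### B.4 Completion of the Proof

Put $\Pi=P\ln T$, and fix $\zeta>0$ with $1+\zeta<\alpha$. Let $\ell_0=\Pi^{C_1}$ for a large constant $C_1$, and define
$$\ell_{i+1}=\min\{\ell_i^{1+\zeta},\,T+1\},\qquad h_i=\ell_i/\ln^3T.$$
The scales reach $T+1$ after $O(\ln\ln T)$ steps.

**Long jobs are rare.** An interval of length $\ell_{i+1}$ meets at most $\ell_{i+1}+2$ slots, and at most $P$ computations start in each slot. Call a computation *slow* if $D\ge h_i/4$.

For large $C_1$, the number of slow computations starting in these slots is dominated by a binomial variable of mean at most 1. It exceeds $\ln T$ with probability at most $1/\lfloor\ln T\rfloor!$. By a union bound, with probability at least $1-1/T$ this happens for no interval at any scale. This event does not involve the weights, and we assume it.

A job longer than $h_i$ either has a slow computation or waits at least $h_i/4$ slots in the queue. A gradient left in the queue is applied in the next iteration, so no download occurs during such a wait. The wait is therefore ended by the completion of a slow computation. Each such completion ends fewer than $K$ waits.

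At most $P$ jobs cross each end of the interval. Hence at most $2P+\ln T+K(P+\ln T)$ jobs longer than $h_i$ have an endpoint in it. They have at most $\Pi^3$ endpoints in total.

**Induction over scales.** Fix any weights. If $E\ge1$, there is nothing to prove, so assume $E<1$. Intervals of length at most $\ell_0$ are $(r_0,m_0)$-sparse with $r_0=P(\ell_0+2)$ and $m_0=16$.

Cut an interval of length at most $\ell_{i+1}$ at the endpoints of jobs longer than $h_i$. Apply Lemma B.4 to each piece, and declare the at most $P$ jobs through each cut exceptional. The interval is then $(r_{i+1},m_{i+1})$-sparse with
$$r_{i+1}=\Pi^7r_i,\qquad m_{i+1}=m_i\,\Lambda(r_i)^5\,\Pi^{13}(\ell_{i+1}/\ell_i)^p.$$

At every scale, $\ln\Lambda(r_i)=O((\ln\Pi\,\ln\ln T)^2)$. Since $\ln\Pi=O((\ln T)^{1/3})$,
$$m_i\le\ell_i^{\,p}\exp\!\big(O((\ln T)^{2/3}(\ln\ln T)^3)\big)\le T^{p+o(1)}.$$
In particular, the size conditions of Lemma B.4 hold throughout.

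The whole schedule is therefore $(r,m)$-sparse with $m\le T^{p+o(1)}$ and $\Lambda(r)=T^{o(1)}$. Lemma B.2 gives a chain with $U\le m\Lambda(r)$ and $c_{k+1}\ge m$. By Lemma B.1,
$$E\ge\frac1{2m\Lambda(r)^2}\ge T^{-p-o(1)},$$
uniformly over the weights. Choosing $\varepsilon$ so that $p<\rho+\eta$ proves the theorem. ∎

## Appendix C: Proof of Corollary 5.3

**Case $\alpha=1$.** Theorem 5.1 with a single group gives the upper bound. Every computation takes at least one slot. On the function in (F2), the model after slot $T$ is therefore supported on the first $T$ coordinates, so $\mathcal E_T=\Omega(T^{-2})$.

**Case $\alpha>1$.** Theorem 5.2 gives the lower bound. At least one computation is running after every slot, so the computing times of the started jobs sum to at least $T$. Since $\mathbb ED<\infty$, Markov's inequality shows that at least $T/\ln T$ jobs start, with probability tending to one.

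Some client then has at least $T/(P\ln T)-1=T^{1-o(1)}$ applied jobs. Give its jobs the learning rates in (F1), and give all other jobs weight zero. Its gradients are fresh, so $\mathcal E_T\le T^{-\rho+o(1)}$.

**Case $\alpha<1$.** Each computation lasts longer than $T$ with probability $(T+1)^{-\alpha}$. With probability tending to one, every client meets such a computation among its first $\lceil(T+1)^\alpha\ln T\rceil$. At most $T^{\alpha+o(1)}$ gradients are then applied, and (F2) gives $\mathcal E_T\ge T^{-2\alpha-o(1)}$. ∎
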